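# Learning With Subquadratic Regularization: A Corrected Rate and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

ADMM-η and CP-η are primal-dual algorithms for learning with subquadratic norms. Sankaran, Bach and Bhattacharyya state that, for both, the best of the first $T$ iterates has objective error $O(1/T)$. We show that this statement is false as printed: on a one-dimensional Lasso problem, every iterate can have infinite objective. We then prove the $O(1/T)$ rate for the same iterations, losses, norms and step-sizes, changing only the point that is returned. The iterates are averaged, and one explicit scalar is added to all coordinates of η. The proof is self-contained. It combines a known telescoping inequality with a one-line identity and needs no dual solution. For ADMM-η, we also recover the printed bound when η stays away from zero.

## 1 Introduction

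Estimation under structured sparsity [Bach *et al.*, 2011; Micchelli *et al.*, 2013] is commonly posed as

$$\min_{w\in\mathbb R^d} F(Xw)+\lambda\Omega(w), \tag{1}$$

with a nonzero data matrix $X\in\mathbb R^{n\times d}$, a convex loss $F:\mathbb R^n\to\mathbb R$ and a weight $\lambda>0$. The norm $\Omega$ is subquadratic if $2\Omega(w)=\inf_{\eta\ge0}\sum_j w_j^2/\eta_j+\Gamma(\eta)$ for a convex, positively homogeneous $\Gamma$. Problem (1) then amounts to minimizing

$$\Psi(w,\eta)=F(Xw)+\frac\lambda2\sum_{j=1}^d\frac{w_j^2}{\eta_j}+\frac\lambda2\Gamma(\eta). \tag{2}$$

Let $(w^*,\eta^*)$ be a minimizer, with value $\Psi^*$. Sankaran *et al.* [2020] designed ADMM-η and CP-η for this problem. Their main result (Theorems 1 and 2 there, one per algorithm) asserts that, for some constant $R$,

$$\min_{1\le i\le T}\Psi(w^{(i)},\eta^{(i)})-\Psi^*\le R/T. \tag{3}$$

Their argument rewrites (2) with cone constraints and quotes a rate from [Chambolle and Pock, 2011]. That rate, however, concerns a saddle-point gap at averaged iterates. It does not prevent $\eta_j=0$ with $w_j\ne0$, where $\Psi=+\infty$. Our results are as follows.

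- **The bound (3) is false** for both algorithms, so it cannot be proved as printed. The iterates can be $w^{(k)}=2^{-k}$, $\eta^{(k)}=0$ (Section 6.1), in which case averaging alone does not help either.
- **The rate holds for a corrected output.** Let $(\bar w,\bar\eta)$ be the average of the first $T$ iterates, and fix $M>0$ with $M^2\ge\Gamma(1_d)$. In Sections 5.2 and 5.3 we prove, for both algorithms,

$$\Psi(\bar w,\bar\eta+\varepsilon1_d)-\Psi^*\le R/T,\qquad \varepsilon=\max_j\big(|\bar w_j|/M-\bar\eta_j\big)_+. \tag{4}$$

  In particular, $\bar w$ itself solves (1) to accuracy $R/T$.
- **The proof is short.** The left-hand objective in (4) is at most the saddle function at one explicit multiplier (Lemma 2). The telescoping inequality, applied to that multiplier, gives the rate.

**Notations.** We write $1_d$ for the all-ones vector, $x_+=\max(x,0)$, $f^*$ for the Fenchel conjugate, and $\mathrm{prox}_f(x)=\operatorname{argmin}_y f(y)+\frac12\|y-x\|^2$. The indicator of a set $A$ is $I_A$, and the projection onto it is $\Pi_A$. As usual, $0^2/0=0$ and $a^2/0=+\infty$ for $a\neq0$. For $P\succeq0$, we set $\|z\|_P^2=z^\top Pz$.

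## 2 Subquadratic Norms

We extend $\Gamma$ by $+\infty$ outside $\mathbb R^d_+$ and take it to be closed, so that its proximal operator is defined. It may also encode constraints, provided $\Gamma(1_d)<\infty$. Convexity and homogeneity give

$$\Gamma(\eta+\varepsilon1_d)\le\Gamma(\eta)+\varepsilon\Gamma(1_d)\le\Gamma(\eta)+\varepsilon M^2\qquad(\varepsilon\ge0). \tag{5}$$

Both examples of [Sankaran *et al.*, 2020] are covered, with $M=\sqrt d$.

**Example 1.** ***Tree constraints*** *[Micchelli et al., 2013]. Here $\Gamma(\eta)=1_d^\top\eta+I_{\mathcal H}(\eta)$, where $\mathcal H$ consists of the nonnegative vectors that do not increase from parent to child. Shifting all coordinates by the same $\varepsilon\ge0$ preserves this constraint.*

**Example 2.** ***Combinatorial penalties.*** *Here $\Gamma(\eta)=\sum_j\|\eta_{\mathcal G_j}\|_\infty$ on $\mathbb R^d_+$, where $\mathcal G_j$ contains node $j$ and its descendants.*

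## 3 Existing Analyses

**Gap bounds.** The $O(1/T)$ bound on the averaged gap is due to Chambolle and Pock [2011; 2016]. He and Yuan [2012] interpreted the iteration as a proximal point method. From that viewpoint, Lu and Yang [2023] gave the shortest proof of the gap bound that we know. Lemma 1 below is their argument, included in full.

**Objective bounds.** A gap bound yields an objective bound when the dualized function is Lipschitz. When that function is a constraint, the standard route uses an optimal multiplier to bound cost and infeasibility separately [Beck, 2017, Theorem 3.60; Alacaoglu *et al.*, 2019]. This does not yet bound $\Psi$, which can be infinite arbitrarily close to the feasible set.

**Unaveraged iterates.** For Douglas–Rachford splitting in Hilbert space, these can be nearly as slow as $1/\sqrt T$ [Davis and Yin, 2016]. The $O(1/T)$ last-iterate bound of Liu and Hu [2026] requires one of the two terms to be smooth, which is not the case here.

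**Restoring feasibility.** Moving along an interior direction of a cone is a familiar device (see, e.g., [Renegar, 2016]). So is writing $w^2/\eta$ as a supremum of linear functions [Benamou and Brenier, 2000]. Lemma 2 combines the two in the manner of an exact penalty. We know of no earlier correction of (3).

## 4 Primal-Dual Algorithms

Let $G$ and $H^*$ be closed proper convex functions, let $K$ be linear, and put

$$\Upsilon(u,v)=G(u)+v^\top Ku-H^*(v).$$

Fix $\sigma,\tau>0$ with $\sigma\tau\|K\|^2\le1$. From any $u^{(0)},v^{(0)}$, with $u^{(-1)}=u^{(0)}$, the Chambolle–Pock iteration is

$$\begin{aligned}
v^{(k+1)}&=\mathrm{prox}_{\sigma H^*}\big(v^{(k)}+\sigma K(2u^{(k)}-u^{(k-1)})\big),\\
u^{(k+1)}&=\mathrm{prox}_{\tau G}\big(u^{(k)}-\tau K^\top v^{(k+1)}\big).
\end{aligned} \tag{6}$$

Define

$$z^{(k)}=(u^{(k)},v^{(k+1)}),\qquad P=\begin{bmatrix}\mathrm I/\tau&-K^\top\\-K&\mathrm I/\sigma\end{bmatrix}.$$

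The step-size condition gives $2|v^\top Ku|\le\|u\|^2/\tau+\|v\|^2/\sigma$, and therefore

$$0\le\tfrac12\|(u,v)\|_P^2\le\|u\|^2/\tau+\|v\|^2/\sigma. \tag{7}$$

**Lemma 1** [Lu and Yang, 2023]**.** *For all $z=(u,v)\in\operatorname{dom}G\times\operatorname{dom}H^*$,*

$$\sum_{k=1}^T\big[\Upsilon(u^{(k)},v)-\Upsilon(u,v^{(k+1)})\big]\le\tfrac12\|z^{(0)}-z\|_P^2-\tfrac12\|z^{(T)}-z\|_P^2 .$$

*Proof.* Let $(a^{(k)},b^{(k)})=P(z^{(k-1)}-z^{(k)})$. The optimality conditions of the steps that produce $u^{(k)}$ and $v^{(k+1)}$ are

$$a^{(k)}-K^\top v^{(k+1)}\in\partial G(u^{(k)}),\qquad b^{(k)}+Ku^{(k)}\in\partial H^*(v^{(k+1)}). \tag{8}$$

Adding the two subgradient inequalities bounds the $k$-th summand by

$$(z^{(k-1)}-z^{(k)})^\top P(z^{(k)}-z)=\tfrac12\|z^{(k-1)}-z\|_P^2-\tfrac12\|z^{(k)}-z\|_P^2-\tfrac12\|z^{(k-1)}-z^{(k)}\|_P^2. \tag{9}$$

Drop the last term and sum over $k$. □

## 5 Primal-Dual Rates for Subquadratic Norms

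### 5.1 An Explicit Multiplier

Let $\mathcal C=\{(a,b,c):a^2\le2bc,\ b,c\ge0\}$, which is a self-dual cone. The primal variable is $u=(w,\eta,t)\in\mathbb R^{3d}$, and the cone multiplier is $\kappa=(\delta,\beta,\nu)\in\mathbb R^{3d}$. We write $\kappa\in\mathcal C^d$ if each $\kappa_j=(\delta_j,\beta_j,\nu_j)$ lies in $\mathcal C$, and likewise for $u$. With $g(u)=\frac\lambda2\Gamma(\eta)+\lambda1_d^\top t$, the two algorithms are the following instances of (6).¹

| | $v$ | $r$ | $Ku$ | $G(u)$ | $H^*(v)$ |
|---|---|---|---|---|---|
| ADMM-η | $\kappa$ | $1$ | $-u$ | $F(Xw)+g(u)$ | $I_{\mathcal C^d}(\kappa)$ |
| CP-η | $(\alpha,\kappa)$ | $\lVert X\rVert$ | $(Xw,-ru)$ | $g(u)$ | $F^*(\alpha)+I_{\mathcal C^d}(\kappa)$ |

¹ We use constant step-sizes and the operators $K$ of Algorithms 2 and 3 in [Sankaran *et al.*, 2020]. The table corrects sign misprints in equations (14), (16) and (19) of that paper.

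Let $u^*=(w^*,\eta^*,t^*)\in\mathcal C^d$, where $t_j^*=(w_j^*)^2/(2\eta_j^*)$. We have $\kappa^\top u^*\ge0$ for $\kappa\in\mathcal C^d$, and $\alpha^\top Xw^*-F^*(\alpha)\le F(Xw^*)$. Hence

$$\Upsilon(u^*,v)\le\Psi^*\quad\text{for all }v. \tag{10}$$

Put $\bar u=\frac1T\sum_{k=1}^Tu^{(k)}\in\operatorname{dom}G$. Lemma 1, (10) and Jensen's inequality give, for every $v\in\operatorname{dom}H^*$,

$$T\big(\Upsilon(\bar u,v)-\Psi^*\big)\le\tfrac12\|z^{(0)}-(u^*,v)\|_P^2-\tfrac12\|z^{(T)}-(u^*,v)\|_P^2. \tag{11}$$

It remains to choose $v$. Let $B=\lambda\sqrt d\,(1+M^2/2)/r$.

**Lemma 2.** *Let $u=(w,\eta,t)\in\operatorname{dom}G$ and $\varepsilon=\max_j(|w_j|/M-\eta_j)_+$. There is $v\in\operatorname{dom}H^*$ with $\|\kappa\|\le B$, and with $\alpha\in\partial F(Xw)$ in the case of CP-η, such that*

$$\Psi(w,\eta+\varepsilon1_d)\le\Upsilon(u,v).$$

*Proof.* By the choice of $\varepsilon$, we can write $w_j=s_j(\eta_j+\varepsilon)$ with $|s_j|\le M$. If $\varepsilon>0$, some $|s_j|$ equals $M$. Thus $\varepsilon\|s\|^2\ge\varepsilon M^2$ in all cases. Take

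$$\kappa_j=\frac\lambda r\Big(-s_j,\ \frac{s_j^2}2,\ 1\Big)\in\mathcal C.$$

This vector has norm $\frac\lambda r(1+s_j^2/2)$, so $\|\kappa\|\le B$. For CP-η, take any $\alpha\in\partial F(Xw)$, so that $\alpha^\top Xw-F^*(\alpha)=F(Xw)$. The variable $t$ cancels from $\Upsilon(u,v)$, and the identity

$$2s_jw_j-s_j^2\eta_j=\frac{w_j^2}{\eta_j+\varepsilon}+\varepsilon s_j^2$$

gives

$$\Upsilon(u,v)=F(Xw)+\frac\lambda2\sum_j\frac{w_j^2}{\eta_j+\varepsilon}+\frac\lambda2\big(\Gamma(\eta)+\varepsilon\|s\|^2\big).$$

By (5), the last bracket is at least $\Gamma(\eta+\varepsilon1_d)$. □

### 5.2 ADMM-η: The Corrected Rate

**Theorem 1.** *For any starting point and any step-sizes with $\sigma\tau\le1$, ADMM-η satisfies (4) for all $T\ge1$, with*

$$R=\frac{\|u^{(0)}-u^*\|^2}{\tau}+\frac{(\|v^{(1)}\|+B)^2}{\sigma}.$$

*Proof.* Apply Lemma 2 to $\bar u$ and insert the resulting $v$ in (11). Drop the last term, and use (7) with $\|v\|\le B$. □

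**Discussion.**

1. The shift costs $O(d)$ operations and is never fed back into the iteration. If only $w$ is wanted, it can be skipped, because $F(X\bar w)+\lambda\Omega(\bar w)\le\Psi(\bar w,\bar\eta+\varepsilon1_d)$ and (1) has optimal value $\Psi^*$.
2. By (5), Lemma 2 holds with a slack of $\frac\lambda2(M^2-\Gamma(1_d))\varepsilon$. Choosing $M^2>\Gamma(1_d)$ therefore also gives $\varepsilon=O(1/T)$.

### 5.3 CP-η: The Corrected Rate

**Theorem 2.** *For any starting point and any step-sizes with $\sigma\tau\|K\|^2\le1$, there is a constant $R$ such that CP-η satisfies (4) for all $T\ge1$.*

*Proof.* Suppose that the subgradients of $F$ at $X\bar w$ have norm at most $L$, uniformly in $T$. Then the proof of Theorem 1 applies with $B+L$ in place of $B$. This settles Lipschitz losses. A general finite convex function has bounded subgradients on bounded sets, so it suffices to show that $(u^{(k)})$ is bounded.

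Fix $T$, and choose $\theta\in(0,1]$ so that $u'=(1-\theta)u^*+\theta\bar u$ is within distance 1 of $u^*$. The multiplier $v'$ that Lemma 2 assigns to $u'$ is then bounded independently of $T$. By Lemma 2, convexity and (10),

$$\Psi^*\le\Upsilon(u',v')\le(1-\theta)\Psi^*+\theta\,\Upsilon(\bar u,v').$$

So the left side of (11) is nonnegative at $v'$, and

$$\|z^{(T)}-(u^*,v')\|_P\le\|z^{(0)}-(u^*,v')\|_P.$$

Hence $Pz^{(T)}$ is bounded in $T$. By (6), $u^{(T+1)}$ is the image of the first block of $\tau Pz^{(T)}$ under the nonexpansive map $\mathrm{prox}_{\tau G}$, so it is bounded too. □

### 5.4 General Discussion

- The standard route from Lemma 1 first obtains a dual solution from Slater's condition, and then bounds the cost and the distance to the cone. Here it would also have to restore feasibility and estimate the resulting change in $\Psi$. Lemma 2 replaces all of these steps.
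- The proofs need no smoothness, Lipschitz continuity, coercivity or bounded domain. They allow $\sigma\tau\|K\|^2=1$, which holds for the step-sizes recommended in [Sankaran *et al.*, 2020]. Working with $Pz$ when $P$ is singular is a known technique [Briceño-Arias and Roldán, 2019].
- Since (4) holds for every $T$, the inequality (3) becomes true once $(w^{(i)},\eta^{(i)})$ is replaced by the corrected output after $i$ steps.

## 6 The Uncorrected Iterates

This section shows why a correction is needed. It is not used in the proofs above. Both counterexamples have $n=d=1$, $X=1$ and $\Gamma(\eta)=\eta$ on $\mathbb R_+$, so that $\Omega(w)=|w|$. In both, $(0,0)$ minimizes $\Psi$, while $w^{(k)}>0$ and $\eta^{(k)}=0$ for every $k\ge1$. Thus $\Psi=+\infty$ at each of these iterates and at their averages.

### 6.1 Failure for All Step-Sizes

**Proposition 1.** *For either algorithm and any $\sigma,\tau>0$, there are a quadratic loss and a starting point for which (3) fails for every $R$ and $T$.*

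*Proof.* Let $\lambda=2$, $u^{(0)}=(1,0,0)$ and $\kappa^{(0)}=(\sigma,1,2)$. We show by induction that

$$u^{(k)}=(2^{-k},0,0),\qquad\kappa^{(k)}=(0,1,2)\qquad(k\ge1).$$

Along this sequence, the extrapolated point $2u^{(k)}-u^{(k-1)}$ is $(1,0,0)$ for $k=0$ and is zero afterwards. Hence $\kappa^{(k+1)}=\Pi_{\mathcal C}(0,1,2)=(0,1,2)$. The entries $1$ and $2$ cancel the slopes of $g=\eta+2t$, so $\eta$ and $t$ stay at zero. It remains to check that $w$ is halved.

For ADMM-η, take $F(x)=x^2/(2\tau)$. Then $w^{(k+1)}=\mathrm{prox}_{\tau F}(w^{(k)})=w^{(k)}/2$.

For CP-η, take $F(x)=\sigma x^2/2$ and $\alpha^{(0)}=1/\tau-\sigma$. The map $\mathrm{prox}_{\sigma F^*}$ halves its argument, so $\alpha^{(k+1)}=2^{-k-1}/\tau$. Therefore $w^{(k+1)}=w^{(k)}-\tau\alpha^{(k+1)}=2^{-k-1}$. □

For CP-η, this includes the loss $x^2/2$ with the recommended step-sizes $\sigma=1$, $\tau=1/2$.

### 6.2 Failure From the Origin

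The next example starts at a feasible point. It includes the step-sizes recommended for ADMM-η, namely $\tau=1/\sigma=\sqrt3$.

**Proposition 2.** *Let $F(x)=\frac12(x-1)^2$, $\lambda=10$ and $\sigma\tau=1$. For ADMM-η started at $u^{(0)}=v^{(0)}=0$, (3) fails for every $R$ and $T$.*

*Proof.* Put $x^{(k)}=u^{(k-1)}+\tau v^{(k)}$ and

$$J(x)=\mathrm{prox}_{\tau G}(x)=\Big(\frac{x_1+\tau}{1+\tau},\ (x_2-5\tau)_+,\ x_3-10\tau\Big).$$

Then (6) becomes $x^{(1)}=0$, $u^{(k)}=J(x^{(k)})$ and $x^{(k+1)}=S(x^{(k)})$, where

$$S=J+\Pi_{\mathcal C}\circ(\mathrm I-2J)=\tfrac12\mathrm I+\tfrac12(2\Pi_{\mathcal C}-\mathrm I)\circ(\mathrm I-2J).$$

Proximal reflections are nonexpansive, so $S$ is too. It fixes $x^*=\tau(-1,\frac1{20},10)$, since $J(x^*)=0$ and $x^*\in\mathcal C$.

We have $w^{(1)}=\tau/(1+\tau)\in(0,\tau)$ and

$$x^{(2)}=(w^{(1)},0,-10\tau)+\Pi_{\mathcal C}(-2w^{(1)},0,20\tau).$$

This point is within $3\tau$ of $(0,0,10\tau)$, and hence within $4.05\tau$ of $x^*$. All later $x^{(k)}$ are then within $4.05\tau$ of $x^*$ as well. So $x_2^{(k)}\le4.1\tau$ and $\eta^{(k)}=0$ for all $k\ge1$.

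With its last two coordinates fixed, $\mathcal C$ is an interval symmetric about zero. Hence $\Pi_{\mathcal C}$ multiplies the first coordinate of any point by some $\rho\in[0,1]$. Using $x_1^{(k)}=(1+\tau)w^{(k)}-\tau$, we obtain

$$(1+\tau)w^{(k+1)}=(1-\rho_k)(w^{(k)}+\tau)+\rho_k\tau w^{(k)},\qquad\rho_k\in[0,1].$$

By induction, $w^{(k)}>0$ for all $k\ge1$. □

### 6.3 When η Stays Away From Zero

For ADMM-η, small coordinates of η are the only obstruction to (3).

**Proposition 3.** *Suppose the iterates of ADMM-η satisfy $\eta^{(k)}\ge c1_d$ for some $c>0$ and all $k\ge k_0\ge1$. Then $\sum_{k\ge k_0}(\Psi(w^{(k)},\eta^{(k)})-\Psi^*)<\infty$. In particular, for some $R$, (3) holds for all $T\ge k_0$.*

*Proof.* Here we do use duality [Rockafellar, 1970, Theorem 31.4]. Suppose a closed proper convex function $G$ has a finite infimum $m$ over a closed convex cone, and the relative interiors of the cone and of $\operatorname{dom}G$ meet. Then some $v^*$ in the dual cone satisfies $G(u)-u^\top v^*\ge m$ for all $u$.

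This applies to $\mathcal C^d$ with $m=\Psi^*$, because $\operatorname{dom}G$ contains the interior point $(0,1_d,1_d)$ of $\mathcal C^d$. Linearity in $t$ forces $\nu^*=\lambda1_d$.

Let $E_k=G(u^{(k)})-v^{*\top}u^{(k)}-\Psi^*\ge0$, and let $D_k$ be the quantity (9) at $z=(u^*,v^*)$. The second inclusion in (8) says that $p^{(k)}=u^{(k)}-b^{(k)}$ lies in $\mathcal C^d$ and is orthogonal to $v^{(k+1)}$. The first inclusion, with $u^{*\top}v^{(k+1)}\ge0$, then gives

$$G(u^{(k)})-\Psi^*\le a^{(k)\top}(u^{(k)}-u^*)+b^{(k)\top}v^{(k+1)}=D_k+v^{*\top}b^{(k)}.$$

That is, $E_k+v^{*\top}p^{(k)}\le D_k$. Summing (9) shows that the nonnegative sequences $E_k$, $v_j^{*\top}p_j^{(k)}$ and $\|b^{(k)}\|^2$ are summable.

Define $Q_j(x)=\frac\lambda2x_1^2+\delta_j^*x_1x_2+\beta_j^*x_2^2$ on $\mathbb R^3$. This form is positive semidefinite because $v_j^*\in\mathcal C$. For $k\ge k_0$,

$$\Psi(w^{(k)},\eta^{(k)})-\Psi^*=E_k+\sum_j\frac{Q_j(u_j^{(k)})}{\eta_j^{(k)}}\le E_k+\frac2c\sum_j\big(Q_j(p_j^{(k)})+Q_j(b_j^{(k)})\big).$$

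For $x\in\mathcal C$ we have $Q_j(x)\le x_2\,v_j^{*\top}x$. The boundedness argument in Theorem 2 applies unchanged to ADMM-η, so $p^{(k)}$ is bounded. Every term on the right is therefore summable in $k$. □

## 7 Conclusions and Future Directions

The printed best-iterate bound for ADMM-η and CP-η is false. Both algorithms nevertheless attain the rate $O(1/T)$ in the generality originally claimed, once their output is averaged and shifted. The counterexamples show that η must be corrected. We have not determined whether averaging is also necessary, that is, whether the best unaveraged $w^{(i)}$ has error $O(1/T)$ in (1) on every fixed instance. We have also not optimized the dependence of $R$ on $d$.

## References

[Alacaoglu *et al.*, 2019] A. Alacaoglu, O. Fercoq, and V. Cevher. On the convergence of stochastic primal-dual hybrid gradient. arXiv:1911.00799, 2019.

[Bach *et al.*, 2011] F. Bach, R. Jenatton, J. Mairal, and G. Obozinski. Optimization with sparsity-inducing penalties. *Foundations and Trends in Machine Learning*, 4(1):1–106, 2011.

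[Beck, 2017] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[Benamou and Brenier, 2000] J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numerische Mathematik*, 84(3):375–393, 2000.

[Briceño-Arias and Roldán, 2019] L. Briceño-Arias and F. Roldán. Primal-dual splittings as fixed point iterations in the range of linear operators. arXiv:1910.02329, 2019.

[Chambolle and Pock, 2011] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 40(1):120–145, 2011.

[Chambolle and Pock, 2016] A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. *Mathematical Programming*, 159:253–287, 2016.

[Davis and Yin, 2016] D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, pages 115–163. Springer, 2016.

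[He and Yuan, 2012] B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.*, 5(1):119–149, 2012.

[Liu and Hu, 2026] K. Liu and J. Hu. Sharp last-iterate objective bounds for Douglas–Rachford splitting. arXiv:2612.01305, 2026.

[Lu and Yang, 2023] H. Lu and J. Yang. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165, 2023.

[Micchelli *et al.*, 2013] C. Micchelli, J. Morales, and M. Pontil. Regularizers for structured sparsity. *Advances in Computational Mathematics*, 38(3):455–489, 2013.

[Renegar, 2016] J. Renegar. "Efficient" subgradient methods for general convex optimization. *SIAM J. Optim.*, 26(4):2649–2676, 2016.

[Rockafellar, 1970] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[Sankaran *et al.*, 2020] R. Sankaran, F. Bach, and C. Bhattacharyya. Learning with subquadratic regularization: A primal-dual approach. In *Proceedings of IJCAI*, pages 1963–1969, 2020.
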